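# Sparse plus Low-Rank Matrices with Gaussian Moments in High Dimensions: Applications to Noisy Matrix Decomposition and Latent Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sparse plus low-rank structure can be invisible to every polynomial of degree up to a power of the dimension. For each $\epsilon>0$ there is $\delta>0$ and a random $p\times p$ matrix that is always the sum of a matrix of rank $p^{1-\delta}$ and a matrix with $p^{\epsilon}$ nonzero entries per row, yet whose moments up to degree $p^{1/25}$ are *exactly* those of independent Gaussians. A second construction has rank $p^\epsilon$, sparsity $p^{2-\delta}$, a low-rank part with small entries, and Gaussian moments up to degree $p^\delta$. Under these priors the best polynomial estimator from $T$ noisy samples is a multiple of the sample mean. Its risk is of order $p^2/T$, while least squares attains $\tilde O(p^{2-\delta}/T)$. We deduce that the approximation error in noisy matrix decomposition, usually attributed to non-identifiability, also reflects a low-degree barrier to estimating the identifiable sum. A similar gap holds for latent Gaussian graphical models. The results use no hardness assumption.

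## 1 Introduction

Sparse plus low-rank models underlie robust PCA (Candès et al., 2011; Chandrasekaran et al., 2011) and graphical modeling with hidden variables (Chandrasekaran et al., 2012). A $p\times p$ matrix $M^*=S^*+L^*$, where $S^*$ has $s$ nonzero entries and $L^*$ has rank $r$, has about $s+rp$ parameters. From $T$ samples with noise variance $\sigma^2$, one hopes for squared error near $\sigma^2(s+rp)/T$.

The standard guarantees contain a further term. Assuming that $L^*$ is *diffuse*, meaning $\|L^*\|_\infty\le\alpha/p$, Agarwal, Negahban and Wainwright (2012) obtain
$$O\left(\frac{\sigma^2(s\log p+rp)}{T}+\frac{s\alpha^2}{p^2}\right).\tag{1}$$
Sedghi, Anandkumar and Jonckheere (2014) study an online method with a larger second term, and ask whether this *approximation error* can be reduced. They also distinguish the error in the components from the error in reconstructing the sum.

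For the components, some approximation error is forced by non-identifiability. That explanation does not apply to the sum, which least squares estimates at the parametric rate, up to a logarithm, with no condition on $L^*$. We ask whether a tractable estimator can do the same. We answer this negatively for polynomial estimators, a standard model of tractable estimation (Schramm and Wein, 2022).

**Theoretical implications:** We construct priors on sparse plus low-rank matrices whose moments, up to degree $p^{\Omega(1)}$, equal those of an unstructured Gaussian matrix. A polynomial estimator therefore gains nothing from the structure. Degree $D$ is commonly used as a proxy for running time $\exp(\tilde O(D))$ (Kunisky et al., 2019), so this is evidence of a polynomial gap that persists up to time $\exp(p^{\Omega(1)})$.

We also locate the onset of the gap. Let $T_\alpha=\sigma^2p^2/\alpha^2$. For $T\le T_\alpha$, the approximation error in (1) is harmless. For $T\ge p^{2\epsilon}T_\alpha$, polynomial estimators lose a power of $p$. See Table 1.

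| Estimator | Assumptions | Risk for $M^*$, in units of $\sigma^2/T$ |
|---|---|---|
| Least squares | none | $O((s+rp)\log p)$ |
| Convex program, by (1) | diffuse | $O(s\log p+rp+sT/T_\alpha)$ |
| Degree $p^{1/25}/2$ (this paper) | $r=p^{1-\delta}$, $s=p^{1+\epsilon}$ | $\ge p^2/2$ |
| Degree $p^{\delta}/2$ (this paper) | diffuse, $T\ge p^{2\epsilon}T_\alpha$, $r\ge p^\epsilon$, $rp\le s\le p^{2-\epsilon}$ | $\ge p^\delta(s+rp)/8$ |

*Table 1: Rates for estimating the sum. The lower bounds hold under priors with Gaussian moments.*

**Related Work: Matrix Rigidity:** A matrix that is not sparse plus low-rank is called rigid (Valiant, 1977). The connection to matrix decomposition is discussed by Chandrasekaran et al. (2011) and Tanner et al. (2019). Alman and Williams (2017) proved that the Walsh–Hadamard matrix is not rigid. Their theorem and their interpolation method are our starting point. That matrix is easily recognized by constant-degree statistics, and our task is to erase all such statistics.

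Over finite fields, cryptographic assumptions give non-rigid matrices that look random (Alekhnovich, 2003). These constructions do not carry over directly to the reals, where singular values reveal low rank. Kunisky and Yu (2026) study sum-of-squares proofs of rigidity, with degree measured in the variables of the decomposition. Here it is measured in the entries of the matrix.

**Related Work: Designs and Limited Independence:** Products of permutations, phases and Clifford operators give approximate unitary designs (Metger et al., 2024; Chen et al., 2024). Our first construction is of this kind. We need a contraction rate that improves exponentially with the degree, so that a bounded number of factors gives an exact design. The passage from approximate to exact independence goes back to Alon et al. (2003). Our use of duality and hypercontractivity for this purpose is in the spirit of Austrin and Håstad (2011).

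**Overview of Proof Techniques:** Both proofs have three steps. (1) We find a family of non-rigid matrices that tolerates multiplication, either as matrices or entrywise. (2) We randomize within the family until the degree-$j$ deviation from the reference law is $p^{-\Omega(j)}$. (3) We reweight the law, without enlarging its support, to make the low-degree deviations vanish.

### 1.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. For matrices and tensors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $c,C$ denote positive absolute constants. Throughout, $\epsilon\in(0,1/4)$ is fixed, $p$ is sufficiently large in terms of $\epsilon$, and
$$\delta=c_0\,\epsilon^2/\log^2(1/\epsilon)$$
for a sufficiently small absolute constant $c_0$.

## 2 Problem Formulation

For $r\ge1$, let $\mathcal M(r,s)$ be the set of matrices $S+L$ where $S$ has at most $s$ nonzero entries and $L$ has rank at most $r$. We observe
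$$X_k=M^*+N_k,\qquad k=1,\dots,T,$$
with independent $N(0,\sigma^2)$ noise entries. The risk of an estimator is $\mathbb E\|\hat M-M^*\|_F^2$. It has *degree* $d$ if each entry of $\hat M$ is a polynomial of degree at most $d$ in the data. The coefficients may depend on the prior.

The statistical benchmark follows from a standard counting argument.

**Proposition 1.** *For every $p\times p$ matrix $M^*\in\mathcal M(r,s)$, least squares over the closure of $\mathcal M(r,s)$ has risk at most $C\sigma^2(s+rp)\log p/T$.*

Call a random matrix $Z$ **$D$-Gaussian** if $\mathbb Ef(Z)=\mathbb Ef(G)$ for every polynomial $f$ of degree at most $D$, where $G$ has independent $N(0,1)$ entries.

**Lemma 1.** *Let $Z$ be an $m\times p$ $D$-Gaussian matrix, with $D\ge2$. Let $M^*=\lambda\sigma Z/\sqrt T$, padded with zero rows. The least risk of an estimator of degree $D/2$, averaged over this prior, is exactly*
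$$\frac{\lambda^2}{1+\lambda^2}\cdot\frac{\sigma^2mp}{T}.$$

*Proof.* Conditional on $Z$, the risk is a polynomial of degree at most $D$ in $Z$. Its average is therefore unchanged when $Z$ is replaced by $G$. Under the Gaussian prior, the Bayes estimator is $\lambda^2/(1+\lambda^2)$ times the sample mean on the first $m$ rows. It has degree one and the stated risk. ∎

**Remark on the need for moment matching:** A prior with rare, enormous entries defeats polynomial estimators even when $s=1$. A lower bound for an arbitrary prior would thus say little. Gaussian moments exclude this artifact. They are also impossible when the approximation error is small, as the second part of the next result shows.

**Proposition 2.** *If a $p\times p$ $4$-Gaussian matrix always lies in $\mathcal M(r,s)$, then $r(s+p)\ge cp^2$. If its low-rank part can always be chosen with $\|L\|_\infty\le\beta$, then also $rp+s(1+\beta^2)\ge cp^2$.*

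The first part is a moment version of the rigidity bound of Kashin and Razborov (1998). For proofs of both propositions, see Appendix C.

## 3 Nearly Linear Sparsity

### 3.1 Multi-Step Hadamard Construction

Let $p=2^n$ and $H_{xy}=p^{-1/2}(-1)^{\langle x,y\rangle}$ for $x,y\in\{0,1\}^n$.

**Construction 1.** Draw independent uniform signed permutation matrices $P_0,\dots,P_{24}$. Let $\mu$ be the law of
$$U=P_0HP_1H\cdots HP_{24}.$$
Output $U\Sigma V$, where $V$ is an independent copy of $U$, and $\Sigma$ is the diagonal matrix of singular values of an independent Gaussian matrix.

### 3.2 High-dimensional Guarantees

**Theorem 1.** *Let $D\le p^{1/24}/2$ be a positive integer. There is a function $w$ with $|w-1|\le1/(p-2)$ such that $w\mu$ is a probability measure with the same moments as Haar measure on $O(p)$, up to degree $D$.*

**Theorem 2.** *For every sufficiently large $p$, there is a $p^{1/25}$-Gaussian $p\times p$ matrix that always equals $S+L$, where $L$ has rank at most $p^{1-\delta}$ and $S$ has at most $p^\epsilon$ nonzero entries in each row and column.*

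For proofs, see Appendix A.

**Sharpness:** By Lemma 1, the risk of polynomial estimators approaches $\sigma^2p^2/T$ as the constant $\lambda$ grows. This is exactly the risk of the sample mean. Proposition 2 shows that $\delta\le\epsilon$ is necessary.

**Remark on rigidity:** Valiant's program asks for matrices outside $\mathcal M(Cp/\log\log p,\,p^{1+\epsilon})$. By Theorem 2, every polynomial inequality of degree at most $p^{1/25}$ that holds on this set also holds in expectation for a Gaussian matrix. Thus the moment argument of Proposition 2 cannot reach Valiant's parameters, even with polynomially many more moments.

## 4 Extension to Small Rank and Diffuse Matrices

### 4.1 Row and Column Hashing Construction

Let $p^\epsilon\le m\le p$ and $\zeta=c_1\epsilon/\log(1/\epsilon)$, where $c_1$ is a small absolute constant. Set
$$n=\lceil\log_2p\rceil,\qquad t=\lceil p^{\zeta^2}\rceil,\qquad\Delta=\lceil8/\zeta^2\rceil,\qquad Q=64\Delta.\tag{2}$$

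Fix $\phi:\mathbb F_2^v\to\mathbb R$ such that $\phi$, evaluated at a uniform point, has the first $\Delta$ moments of $N(0,1)$. Such a function exists with $v$ and $b=\max|\phi|$ depending only on $\Delta$. Indeed, finitely many continuous integrable functions on a path-connected probability space of full support admit an equal-weight quadrature of every sufficiently large size (Seymour and Zaslavsky, 1984).

A *table* is a function $y$ on $[n]\times[Q]$. For a word $a\in[Q]^n$, write $y[a]=\sum_{u=1}^ny(u,a_u)$. Fix words $a^1,\dots,a^p$ as in Lemma 4 of Appendix B.

**Construction 2.** Draw independent uniform $\mathbb F_2^v$-valued tables $x_1,\dots,x_m$ and $y_1,\dots,y_p$. Set
$$W_{ij}=\phi\big(x_i[a^j]+y_j[a^i]\big).$$
Output $Z=t^{-1/2}\sum_{l=1}^tW^{(l)}$, where the $W^{(l)}$ are independent copies of $W$.

### 4.2 High-dimensional Guarantees

**Theorem 3.** *For $p^\epsilon\le m\le p$, there is a finitely supported $p^\delta$-Gaussian $m\times p$ matrix $Z$ that always has a decomposition $Z=S+L$ with*
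$$\operatorname{rank}L\le p^\epsilon,\qquad|\operatorname{supp}S|\le mp^{1-\delta},\qquad\|L\|_\infty,\ \|Z\|_\infty\le p^\epsilon.$$

For proof, see Appendix B.

**Remark on reweighting:** Exact moment matching uses a reweighting of each construction. For the unweighted constructions, the lower bound in Lemma 1 still holds up to a factor $1-o(1)$. This follows from the bound on $w$ in Theorem 1 and from (7) below.

#### 4.2.1 Lower Bounds for Various Statistical Models

**1) Independent Noise Model:**

**Corollary 1.** *Let $r\ge p^\epsilon$, $rp\le s\le p^{2-\epsilon}$ and $T\ge p^{2\epsilon}T_\alpha$. There is a prior on $\mathcal M(r,s)$ with $\|L^*\|_\infty\le\alpha/p$ under which every estimator of degree $p^\delta/2$ has risk at least*
$$\frac{p^\delta}{8}\cdot\frac{\sigma^2(s+rp)}{T}.$$
*The prior is a $p^\delta$-Gaussian block, scaled by $\sigma/\sqrt T$ and padded with zeros.*

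*Proof.* Apply Theorem 3 with $m=\lfloor sp^{\delta-1}\rfloor\in[p^\epsilon,p]$, and Lemma 1 with $\lambda=1$. The low-rank part has entries at most $p^\epsilon\sigma/\sqrt T\le\alpha/p$. The risk is at least $\sigma^2mp/(2T)\ge p^\delta\sigma^2s/(4T)$. ∎

Comparison with Proposition 1 gives a gap of order $p^\delta/\log p$, under the same diffusivity condition that Sedghi et al. assume.

**2) Latent Gaussian Graphical Model:** Let $\Theta^*=S^*-K^*\succ0$, where $K^*=FF^\top$ and $F$ has $r$ columns. Then $\Theta^*$ is the marginal precision matrix of a graphical model with $r$ hidden variables and joint precision matrix $\left(\begin{smallmatrix}S^*&F\\F^\top&I\end{smallmatrix}\right)$. We observe $T$ samples from $N(0,(\Theta^*)^{-1})$.

**Corollary 2.** *Let $T\ge p^2$. Consider such models with $p+\lceil\sqrt p\rceil$ observed variables, at most $p^\epsilon$ hidden variables, $|\operatorname{supp}S^*|\le3p^{3/2-\delta}$, and $I/2\preceq\Theta^*\preceq2I$. Some estimator has squared Frobenius error $O(p^{3/2-\delta}\log T/T)$ with probability $1-o(1)$, uniformly over this class. There is a prior on the class under which every estimator of degree $p^\delta/2$ has risk at least $p^{3/2}/(3T)$.*

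For proof, see Appendix D.

## 5 Proof Ideas and Discussion

### 5.1 Proof Ideas for Construction 1

1. A moment of degree $j$ that is not determined by lower moments is a coefficient of $U^{\otimes j}$ on traceless tensors.
2. Averaging over signed permutations projects onto invariant tensors. An invariant traceless unit tensor has $\ell_1$ norm at most roughly $p^{j/8}$, far below the generic value $p^{j/2}$.
3. Every entry of $H^{\otimes j}$ has size $p^{-j/2}$. Each step therefore contracts by roughly $p^{-j/4}$, and a bounded number of steps overcomes all $p^{2j}$ coefficients.
4. Under matrix multiplication, the ranks of the low-rank parts add and the row sparsities multiply. A bounded number of steps therefore preserves non-rigidity.

### 5.2 Proof Ideas for Construction 2

1. Each entry of $W$ is a combination of parities of $O(\log p)$ bits. The bit sums concentrate, so a low-degree interpolant computes the parities outside a polynomially small fraction of entries. The interpolant gives the low-rank part.
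2. A Hermite moment of $W$ vanishes if some row or column occurs between $1$ and $\Delta$ times. A surviving moment of degree $j$ involves at most $j/\Delta$ rows and $j/\Delta$ columns.
3. Summing $t$ copies damps these moments by roughly $t^{-j/2}$. We can afford a large $\Delta$ because it enters the exponent of the rank only through $\log\Delta$.

## 6 Conclusion

Sparse plus low-rank matrices can match polynomially many Gaussian moments, with either nearly linear sparsity or arbitrarily small polynomial rank. For polynomial estimators, this creates a gap even when the target is identifiable and the low-rank part is diffuse.

Our lower bounds concern polynomial estimators. They do not prove hardness for every efficient algorithm, and projection methods such as ADMM are not literally polynomials. Low-degree evidence also has known exceptions (Holmgren and Wein, 2021). The results are asymptotic, and the exponents are small and unoptimized. It remains open whether a gap exists when $p\ll s\ll rp$ and $r$ is a small power of $p$. It is also open how closely moment matching can approach the boundary $r(s+p)\asymp p^2$ of Proposition 2.

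## A Guarantees for Construction 1

A tensor in $(\mathbb C^p)^{\otimes j}$ is *traceless* if setting any two indices equal and summing over their common value gives zero.

**Lemma 2.** *Let $1\le j\le p$. If a traceless tensor $a$ satisfies $P^{\otimes j}a=a$ for all signed permutation matrices $P$, then $\|a\|_1\le j^{3j/2}p^{j/8}\|a\|_2$.*

*Proof.* The entry $a(i_1,\dots,i_j)$ depends only on the partition $\kappa$ of $[j]$ that records equal indices. Call its value $a_\kappa$. By sign invariance, $a_\kappa=0$ unless every block has even size. If $\kappa$ has $k$ blocks, its total $\ell_1$ mass is
$$m_\kappa=|a_\kappa|\,p(p-1)\cdots(p-k+1).$$

If every block has size at least four, then $k\le j/4$. Cauchy–Schwarz gives $m_\kappa\le p^{j/8}\|a\|_2$.

Suppose instead that $\kappa$ has a block of size two. Fix distinct indices on the other $k-1$ blocks and contract this pair. Tracelessness gives
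$$(p-k+1)a_\kappa+\sum_{\kappa'}a_{\kappa'}=0,$$
where $\kappa'$ ranges over the $k-1$ partitions obtained by merging the pair into another block. Hence $m_\kappa\le\sum_{\kappa'}m_{\kappa'}$.

Iterate until no pair remains. There are at most $j/2$ steps, each with fewer than $j$ choices, so $m_\kappa\le j^{j/2}p^{j/8}\|a\|_2$. Summing over at most $j^j$ partitions proves the claim. ∎

### A.1 Proof of Theorem 1

For an irreducible unitary representation $\pi$ of $O(p)$, let $d_\pi$ be its dimension. Let $|\pi|$ be the least $j$ for which it occurs in $(\mathbb C^p)^{\otimes j}$. The space $\mathcal P_D$ of polynomial functions of degree at most $D$ on $O(p)$ is spanned by the coefficients of the representations with $|\pi|\le D$. Also,
$$\sum_{|\pi|=j}d_\pi^2\le p^{2j}.$$

The orthogonal complement of the traceless tensors is a sum of equivariant images of $(\mathbb C^p)^{\otimes(j-2)}$. A representation with $|\pi|=j$ therefore lies in the traceless tensors.

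*Contraction.* Let $\Pi=\mathbb E\pi(P_0)$, the orthogonal projection onto the vectors fixed by signed permutations. For unit vectors $a,a'$ in its range and $1\le j=|\pi|\le2D$, Lemma 2 gives
$$|\langle a,H^{\otimes j}a'\rangle|\le p^{-j/2}\|a\|_1\|a'\|_1\le(j^3p^{-1/4})^j\le p^{-j/8}.$$
Consequently $\hat\mu(\pi):=\mathbb E\pi(U)=(\Pi\pi(H)\Pi)^{24}$ satisfies
$$\|\hat\mu(\pi)\|_{\rm op}\le p^{-3j}.\tag{3}$$

Define the real function
$$\psi(U)=\sum_{1\le|\pi|\le2D}d_\pi\operatorname{tr}\big(\hat\mu(\pi)^*\pi(U)\big).$$
By Schur orthogonality,
$$\mathbb E_\mu f=\mathbb E_{\rm Haar}[f(1+\psi)]\qquad(f\in\mathcal P_{2D}).\tag{4}$$

*Reweighting.* For $f=\sum_\pi d_\pi\operatorname{tr}(F_\pi\pi(\cdot))$, put $\|f\|_A=\sum_\pi d_\pi\|F_\pi\|_*$. This is the Fourier algebra norm. It satisfies $\|f\|_\infty\le\|f\|_A$ and $\|fg\|_A\le\|f\|_A\|g\|_A$ (Eymard, 1964). The orthogonal projection $E_D$ onto $\mathcal P_D$ deletes summands, so it does not increase this norm. By (3),
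$$\|\psi\|_A\le\sum_{j\ge1}p^{-j}=\frac1{p-1}.$$

The map $w\mapsto1-E_D(w\psi)$ is thus a contraction on the real functions in $\mathcal P_D$. Its fixed point satisfies
$$\|w-1\|_\infty\le\frac1{p-2},\qquad E_D\big(w(1+\psi)\big)=1.$$
For $f\in\mathcal P_D$, apply (4) to $fw$ to obtain
$$\mathbb E_\mu[fw]=\mathbb E_{\rm Haar}[fw(1+\psi)]=\mathbb E_{\rm Haar}f.$$
Since $w>0$, taking $f=1$ shows that $w\mu$ is a probability measure. ∎

### A.2 Proof of Theorem 2

We recall the argument of Alman and Williams, since we need both row and column bounds. Let $h_2$ be the binary entropy function.

**Lemma 3 (Alman and Williams).** *For $0<\eta\le1/12$, we have $H=S+L$, where $\operatorname{rank}L\le5p^{1-2\eta^2}$ and $S$ has at most $p^{h_2(6\eta)}$ nonzero entries in each row and column.*

*Proof.* Call $x$ typical if its Hamming weight is within $\eta n$ of $n/2$. By Hoeffding's inequality, at most $2p^{1-2\eta^2}$ strings are atypical.

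Let $g$ interpolate $(-1)^z$ at the integers in $[2\eta n,(1/2+\eta)n]$, with degree at most $(1/2-\eta)n$. Expanding in multilinear monomials of $x$ shows that the matrix $g(\langle x,y\rangle)$ has rank at most
$$\sum_{i\le(1/2-\eta)n}\binom ni\le p^{1-2\eta^2}.$$
Correcting all atypical rows and columns adds at most $4p^{1-2\eta^2}$ to the rank.

A remaining error requires $\langle x,y\rangle<2\eta n$. Since $x$ and $y$ are typical, their Hamming distance then exceeds $(1-6\eta)n$. For fixed $x$ or fixed $y$, there are at most $2^{nh_2(6\eta)}$ such entries. ∎

First let $p$ be a power of two. Draw $U,V$ independently from $w\mu$, with $D=\lfloor p^{1/24}/2\rfloor$. If they were Haar distributed, $U\Sigma V$ would be a Gaussian matrix. Applying Theorem 1 to each factor shows that $Z=U\Sigma V$ is $D$-Gaussian.

The identity
$$(S_1+L_1)(S_2+L_2)=S_1S_2+L_1(S_2+L_2)+S_1L_2$$
shows that rank bounds add, while row and column sparsity bounds multiply. The matrix $Z$ has $48$ factors equal to $H$. Every other factor has at most one nonzero entry per row and column. Thus $Z$ has a decomposition with rank at most $240p^{1-2\eta^2}$, and row and column sparsity at most $p^{48h_2(6\eta)}$.

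Choose $\eta=c\epsilon/\log(1/\epsilon)$ so that $48h_2(6\eta)\le\epsilon/2$, and choose $c_0$ so that $\delta\le\eta^2$. For general $p$, use the next power of two and take a submatrix. The slack in the exponents absorbs the constants. ∎

## B Guarantees for Construction 2

We first choose the words and establish the decomposition. We then bound the Hermite moments, and finally correct them.

### B.1 Choice of Words

For a $\{0,1\}$-valued table $y$, let $z_y(a)=\sum_uy(u,a_u)$, summed over the integers. Let $\bar z_y$ be its mean over uniform $a$. Put $h=\zeta n$ and $\rho=p^{-2\zeta^2}$.

**Lemma 4.** *There are words $a^1,\dots,a^p$ with the following properties.*

1. *For a uniform $\mathbb F_2^v$-valued table $y$, any $\Delta$ of the values $y[a^i]$ are independent and uniform.*
2. *For every $\{0,1\}$-valued table $y$ and each $m'\in\{m,p\}$, at most $4\rho m'$ indices $i\le m'$ satisfy $|z_y(a^i)-\bar z_y|>h$.*

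*Proof.* Choose the words independently and uniformly.

The first property holds if no nonempty set of $k\le\Delta$ of the linear forms $y\mapsto y[a^i]$ sums to zero. A zero sum requires that, at every position, the $k$ symbols can be paired into equal pairs. For a fixed set this has probability at most $(k/Q)^{kn/2}\le p^{-3k}$. The union bound gives failure probability at most $\sum_{k\ge1}p^{-2k}=o(1)$.

For fixed $y$ and $i$, Hoeffding's inequality bounds the probability of a deviation larger than $h$ by $2e^{-2\zeta^2n}\le2\rho$. By Chernoff's inequality, more than $4\rho m'$ deviations have probability at most $e^{-2\rho m'/3}$. There are $2^{nQ}=p^{O_\epsilon(1)}$ tables, while $\rho m'\ge p^{\epsilon/2}$. Another union bound finishes the proof. ∎

### B.2 Sparse plus Low-Rank Decomposition

**Lemma 5.** *Every output of Construction 2 satisfies the rank, sparsity and entry bounds of Theorem 3.*

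*Proof.* Fix a $\{0,1\}$-valued table $y$ and set $z_0=\lceil\bar z_y-h\rceil$. The Newton interpolant
$$g_y(z)=(-1)^{z_0}\sum_{i\le2h}(-2)^i\binom{z-z_0}{i}$$
equals $(-1)^z$ at every integer within $h$ of $\bar z_y$. Put $R=(eQ/\zeta)^{2\zeta n}$. For integers $0\le z\le n$,
$$|g_y(z)|\le2^{2h}\sum_{i\le2h}\binom{2n}{i}\le R.$$

As a function of $a$, the expression $g_y(z_y(a))$ is a sum of functions that each depend on at most $2h$ positions. All such functions span one space, independent of $y$, of dimension at most
$$\sum_{i\le2h}\binom niQ^i\le R.$$

Expand $\phi$ in characters of $\mathbb F_2^v$. This writes $W$ as a combination, with coefficients bounded by $b$, of $2^v$ matrices of the form
$$(-1)^{z_{x'_i}(a^j)}\,(-1)^{z_{y'_j}(a^i)},$$
where $x'_i,y'_j$ are $\{0,1\}$-valued tables. Replace the two factors by their interpolants. Each resulting factor matrix has rank at most $R$ and entries bounded by $R$. Their entrywise product therefore has rank at most $R^2$ and entries bounded by $R^2$.

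By Lemma 4, the first replacement changes at most $4\rho p$ entries per row. The second changes at most $4\rho m$ entries per column. Summing over characters and copies gives
$$\operatorname{rank}L\le t2^vR^2,\qquad\|L\|_\infty\le\sqrt t\,2^vbR^2,\qquad|\operatorname{supp}S|\le8t2^v\rho mp.$$
Also $\|Z\|_\infty\le b\sqrt t$.

By (2), $R=p^{O(\zeta\log(1/\zeta))}$ and $t\rho\le2p^{-\zeta^2}$. The constants $v,b$ do not depend on $p$. Choose $c_1$ small, and then $c_0$ so that $\delta\le\zeta^2/16$. All the bounds follow. ∎

### B.3 Hermite Moments

Let $\gamma$ be the standard Gaussian measure on $m\times p$ matrices. In the rest of this appendix, $\|f\|_q$ is the $L^q(\gamma)$ norm and $\mu$ is the law of Construction 2. With $\mathrm{He}_\kappa$ denoting the monic product Hermite polynomials, define
$$\psi_j=\sum_{|\kappa|=j}\frac{\mathbb E_\mu\mathrm{He}_\kappa}{\kappa!}\,\mathrm{He}_\kappa.$$
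Every polynomial $f$ satisfies
$$\mathbb E_\mu f=\mathbb E_\gamma f+\sum_{j=1}^{\deg f}\mathbb E_\gamma[f\psi_j].\tag{5}$$

**Lemma 6.** *For every $j\ge1$, $\|\psi_j\|_2\le\big((b+1)j^{5/2}t^{-1/4}\big)^j$.*

*Proof.* For an ordered list $\mathbf e$ of $j$ matrix positions, let $\mathrm{He}_{\mathbf e}$ be the Hermite polynomial with the corresponding multiplicities. The Hermite generating function factors as
$$e^{\langle u,Z\rangle-\|u\|_F^2/2}=\prod_{l=1}^te^{\langle u/\sqrt t,W^{(l)}\rangle-\|u/\sqrt t\|_F^2/2}.$$
Differentiating at $u=0$ and taking expectations gives
$$\mathbb E\,\mathrm{He}_{\mathbf e}(Z)=t^{-j/2}\sum_{\chi:[j]\to[t]}\ \prod_{l=1}^t\mathbb E\,\mathrm{He}_{\mathbf e|\chi^{-1}(l)}(W).\tag{6}$$

Suppose row $i$ occurs between $1$ and $\Delta$ times in a sublist. Condition on every table except $x_i$. This fixes all other rows. By Lemma 4, the distinct entries used from row $i$ are independent, and their first $\Delta$ moments are Gaussian. The Hermite moment of the sublist is therefore zero. The same holds for columns.

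In a nonzero term of (6), every row, column and value of $\chi$ that occurs must consequently occur more than $\Delta$ times. There are at most $(p^{j/\Delta}j^j)^2$ such lists and at most $t^{j/\Delta}j^j$ such maps $\chi$.

The formula $\mathrm{He}_k(x)=\mathbb E(x+\mathrm i\xi)^k$, with $\xi\sim N(0,1)$, gives $|\mathrm{He}_k(x)|\le(|x|+\sqrt k)^k$. Each product in (6) is thus at most $(b+\sqrt j)^j$ in absolute value. Since $\|\psi_j\|_2^2\le\sum_{\mathbf e}(\mathbb E\,\mathrm{He}_{\mathbf e}(Z))^2$, we obtain
$$\|\psi_j\|_2\le\big(p^{1/\Delta}\,t^{1/\Delta-1/2}\,j^2(b+\sqrt j)\big)^j.$$
By (2), both $p^{1/\Delta}$ and $t^{1/\Delta}$ are at most $t^{1/8}$. ∎

### B.4 Exact Correction

**Lemma 7.** *Let $D\ge1$ be an integer. If $\mu$ has finite support and $\|\psi_j\|_2\le(1000D)^{-j}$ for $1\le j\le8D$, then some probability measure on the support of $\mu$ is $D$-Gaussian.*

*Proof.* By separation in finite dimensions, it suffices to prove the following: if $\deg f\le D$ and $f\ge0$ on the support of $\mu$, then $\mathbb E_\gamma f\ge0$.

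We use Gaussian hypercontractivity: $\|g\|_q\le(q-1)^{j/2}\|g\|_2$ for $q\ge2$ and $\deg g\le j$ (Janson, 1997). If $\deg u\le k$ with $k\ge1$, Hölder's inequality gives
$$\|ug\|_2\le\|u\|_{2+2/k}\|g\|_{2k+2}\le e(2k+1)^{j/2}\|u\|_2\|g\|_2.$$
Together with (5), this product bound implies, for $\deg u\le4D$,
$$\big|\mathbb E_\mu u^2-\|u\|_2^2\big|\le e\sum_{j=1}^{8D}(9D)^{j/2}\|\psi_j\|_2\|u\|_2^2\le\frac{\|u\|_2^2}{100\sqrt D}.\tag{7}$$

Now take $f$ as above. If $\mathbb E_\mu f=0$, then $f$ vanishes on the support, and (7) gives $f=0$. Otherwise normalize so that $\mathbb E_\mu f=1$.

By (7) and hypercontractivity, $\mathbb E_\mu f^4\le2\cdot9^D(\mathbb E_\mu f^2)^2$. Hölder's inequality gives $(\mathbb E_\mu f^2)^3\le(\mathbb E_\mu f)^2\,\mathbb E_\mu f^4$. Hence $\mathbb E_\mu f^2\le2\cdot9^D$.

Let $g$ have degree $j\in[1,D]$ and $\|g\|_2=1$. Put $k=\lceil D/j\rceil$ and $K=13\sqrt D$, so that $\deg g^k\le2D$. Jensen's inequality for the probability measure $f\mu$, followed by Cauchy–Schwarz and (7), yields
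$$|\mathbb E_\mu fg|\le\big(\mathbb E_\mu f^2\,\mathbb E_\mu g^{2k}\big)^{1/(2k)}\le3^{(D+1)/k}(2k-1)^{j/2}\le K^j.\tag{8}$$

Write $f=\sum_{j=0}^Df_j$ for the Hermite decomposition, and let $\Lambda=\max_jK^{-j}\|f_j\|_2$. For $f_j\ne0$, take $g=f_j/\|f_j\|_2$. The bound $|\mathbb E_\mu fg|\le K^j$ holds also when $j=0$.

The polynomial $g\psi_l$ has degree at most $j+l$. By the product bound, its norm is at most $K^l\|\psi_l\|_2$. The part of $f$ of degree at most $j+l$ has norm at most $2\Lambda K^{j+l}$. Applying (5) to $fg$ therefore gives
$$\|f_j\|_2\le K^j+2\Lambda K^j\sum_{l=1}^{2D}K^{2l}\|\psi_l\|_2\le K^j(1+\Lambda/2),$$
because $\sum_{l\ge1}0.169^l<1/4$. Thus $\Lambda\le2$. A final application of (5) gives
$$\mathbb E_\gamma f\ge1-2\sum_{l=1}^DK^l\|\psi_l\|_2>0.\qquad∎$$

### B.5 Proof of Theorem 3

Take $D=\lfloor t^{1/15}\rfloor$, which is at least $p^\delta$. For large $p$,
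$$(b+1)(8D)^{5/2}t^{-1/4}\le(1000D)^{-1}.$$
Lemmas 6 and 7 give a $D$-Gaussian law supported on outputs of Construction 2. Lemma 5 applies to every such output. ∎

## C Proofs of the Benchmarks

### C.1 Proof of Proposition 1

We use Warren's bound: $N$ quadratic polynomials in $k\le N$ real variables have at most $(CN/k)^k$ sign patterns in $\{-,0,+\}^N$ (Warren, 1968; Pollack and Roy, 1993).

Let $\mathcal K$ be the set of unit-norm matrices in $\mathcal M(2r,2s)$. For a fixed sparse support, the entries are quadratic polynomials in at most $2s+4rp$ parameters. Compare each entry with each multiple of $p^{-2}$ in $[-1,1]$. The resulting signs determine an element of $\mathcal K$ up to Frobenius error $1/p$. Summing over supports gives a $1/p$-net $\mathcal N$ of $\mathcal K$ with
$$\log|\mathcal N|\le C(s+rp)\log p.$$

Write the sample mean as $M^*+\sigma G/\sqrt T$. The least squares inequality gives
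$$\|\hat M-M^*\|_F\le\frac{2\sigma}{\sqrt T}\sup_{A\in\mathcal K}|\langle G,A\rangle|\le\frac{2\sigma}{\sqrt T}\Big(\max_{A\in\mathcal N}|\langle G,A\rangle|+\frac{\|G\|_F}p\Big).$$
Square and apply the Gaussian maximal inequality. ∎

### C.2 Proof of Proposition 2

Let $Z=S+L$ and $\Omega=\operatorname{supp}S$. Put $A=\operatorname{tr}[(ZZ^\top)^2]$ and $B=\sum_{ij}Z_{ij}^4$. The Gaussian moments give
$$\mathbb EA\le3p^3,\qquad\mathbb EB=3p^2,\qquad\mathbb E\|Z\|_F^4\ge p^4.$$

Consider any submatrix $Z'=S'+L'$. Its projection onto the column space of $L'$ has Frobenius norm at most $(rA)^{1/4}$. The remainder has norm at most $\|S'\|_F$. Therefore
$$\|Z'\|_F\le(rA)^{1/4}+(sB)^{1/4}+\|L'_\Omega\|_F.\tag{9}$$
If $\|L\|_\infty\le\beta$, take $Z'=Z$ and then take $L^4$ norms. This gives
$$p\le(3rp^3)^{1/4}+(3sp^2)^{1/4}+\beta\sqrt s,$$
which proves the second claim.

For the first claim, delete the columns containing more than $k=768s/p$ elements of $\Omega$. There are at most $p/768$ of them. Let $\omega_j$ be the diagonal entries of the projection onto the row space of the remaining part of $L$. Its rows $L_i$ satisfy $L_{ij}^2\le\omega_j\|L_i\|_2^2$, and $\sum_j\omega_j\le r$.

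Next delete the rows for which $\sum_{j:(i,j)\in\Omega}\omega_j>1/5$. There are at most $5kr$ of them. Each surviving row of $L$ has at most one fifth of its squared norm on $\Omega$, and agrees with $Z$ elsewhere. The surviving submatrix thus satisfies $\|L'_\Omega\|_F\le\|Z\|_F/2$.

Any $u$ rows or columns of $Z$ have Frobenius norm at most $(uA)^{1/4}$. By (9),
$$\tfrac12\|Z\|_F\le(pA/768)^{1/4}+(5krA)^{1/4}+(rA)^{1/4}+(sB)^{1/4}.$$
Take $L^4$ norms. The left side is at least $p/2$, and the first term on the right is at most $p/4$. It follows that $rs+rp+s\ge cp^2$. ∎

## D Proof of Guarantees for Graphical Models

*Lower bound.* Take $Z$ from Theorem 3 with $m=\lceil\sqrt p\rceil$, and write $B=Z/\sqrt T=S_B+L_B$. Since $T\ge p^2$, we have $\|B\|_{\rm op}\le p^\epsilon\sqrt{mp/T}=o(1)$. Consider
$$x\sim N(0,I_m),\qquad y=B^\top x+\xi,\qquad\xi\sim N(0,I_p),$$
with $x$ and $\xi$ independent. The precision matrix of $(x,y)$ is
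$$\Theta_0=\begin{pmatrix}I+BB^\top&-B\\-B^\top&I\end{pmatrix},$$
and its eigenvalues are $1+o(1)$.

An estimator of $\Theta_0$ of degree $p^\delta/2$ gives an estimator of $B$ whose risk is a polynomial of degree at most $p^\delta$ in $B$. We may therefore replace $Z$ by a Gaussian matrix. If $X$ is the $T\times m$ matrix of samples of $x$, each column of $B$ then has posterior covariance $(TI+X^\top X)^{-1}$. By Jensen's inequality, its expected trace is at least $m/(2T)$. The total risk is at least $mp/(2T)$.

It remains to make the low-rank part positive semidefinite. Let $P$ project onto the column space of $L_B$. For $\tau>0$, set
$$K_\tau=\begin{pmatrix}P/\tau\\ \tau L_B^\top\end{pmatrix}\begin{pmatrix}P/\tau\\ \tau L_B^\top\end{pmatrix}^{\!\top},\qquad S_\tau=\begin{pmatrix}I+BB^\top+P/\tau^2&-S_B\\-S_B^\top&I\end{pmatrix}.$$
Then $K_\tau\succeq0$, and its rank is at most $p^\epsilon$ because $L_B^\top=L_B^\top P$. The matrix $S_\tau$ has at most $m^2+p+2mp^{1-\delta}\le3p^{3/2-\delta}$ nonzero entries. Moreover,
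$$S_\tau-K_\tau=\Theta_0-\operatorname{diag}(0,\tau^2L_B^\top L_B).$$

The prior has finite support, so all joint moments of this precision matrix and the data are continuous at $\tau=0$. The Gram matrix of the monomials in the data is positive definite. The least risk at the given degree is therefore also continuous at $\tau=0$. For sufficiently small $\tau$, the models belong to the stated class and this risk is at least $p^{3/2}/(3T)$.

*Upper bound.* Repeat the count in Appendix C.1 with grid spacing $1/T$ on $[-2,2]$. It gives a net of the class with Frobenius radius $O(T^{-1/2})$ and logarithmic size $O(p^{3/2-\delta}\log T)$. Minimum-distance selection from $N$ distributions has, with probability $1-O(1/N)$, total variation error at most three times the best approximation error plus $O(\sqrt{\log N/T})$ (Devroye and Lugosi, 2001). For centered Gaussians with precision eigenvalues in $[1/2,2]$, total variation distance is comparable to $\min\{1,\|\Theta-\Theta'\|_F\}$ (Devroye et al., 2018). Since $T\ge p^2$, the error is $o(1)$, and the stated Frobenius bound follows. ∎
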